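# Varying trial precision identifies publication selection without completeness and, outside one normal family, without an external anchor

Claude

*Autonomous unpublished manuscript*

**One-sentence summary:** If standard errors vary enough and true effects depend on the control level but not otherwise on trial size, the published record alone determines the effect distribution and the relative selection profile, except for normal effects with a common variance, where one number can remain unknown.

---

**Abstract.** Dan, Nakano and Hoshino identify publication selection under three assumptions on a trial's control level: it has no direct effect on publication, its distribution is known externally, and it satisfies a completeness condition. We show that, under normal sampling error, variation in standard errors replaces almost all of this. The effect distribution may be arbitrary at each control level, and the control level may be binary. The publication probability may be any function of the estimate and its standard error, multiplied by any positive function of the control level and the standard error. Published data alone then identify the effect distributions and the relative selection profile, unless those distributions are normal with a common variance. In that case at most a common shift is unidentified. If effects also shift with trial size in an unknown way, only an exponential tilt is unidentified. We find the exact identified set in each case. Under exclusion and monotone effect modification, the mean of the anchor removes the remaining ambiguity.

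## Introduction

A correction for publication bias must recover two unknown functions from one selected sample: the distribution of effects and the rule that decided which results appeared. Dan, Nakano and Hoshino (*1*) use the control-arm level for this purpose. Their Theorem 1 identifies the outcome model and the relative selection profile under *exclusion*, an *external anchor* for the whole control-level distribution, and *completeness*.

Each assumption is demanding. Severe disease may interest editors in its own right. A population survey need not describe the trials that were run. Completeness fails whenever the control level takes finitely many values, because the reported effect is continuous.

General shadow-variable theory also relies on completeness to identify the full distribution nonparametrically (*2*, *3*). Without it, known results cover particular functionals (*4*), restricted response models (*5*), or bounds (*6*). All of these use the instrument's distribution among the unobserved units. Andrews and Kasy (*7*) use variation in standard errors and need no instrument, but they require the result to affect publication only through its *z*-statistic.

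We show that the two kinds of variation together give much more than either gives alone. Completeness is replaced by mere relevance, which is necessary. Exclusion is replaced by a product condition. No *z*-statistic restriction is needed. We also determine exactly what is left for an anchor to supply.

# Results

## Two control levels, compared across precisions, identify the effect distribution

A trial reports an effect $Y$, a sampling variance $V=\mathrm{SE}^2$ and a control level $C$. Let $R=1$ denote publication. Within a stratum of design covariates, suppose that

$$Y=\xi+d(V)+\sqrt V\,\varepsilon,\qquad \Pr(R=1\mid Y,C,V)=a(Y,V)\,b(C,V).$$

Here $\varepsilon$ is independent standard normal noise, and $\xi$ has law $G_c$ given $C=c$ and $V$. The laws $G_c$ and the functions $a$ and $b$ are unknown and nonparametric. The function $a$ may vanish, for instance on all nonsignificant results. Exclusion is the case $b=1$.

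The *base model* has $d=0$. The *extended model* allows an unknown smooth small-study effect $d$. We call $(G_c)$ a *normal shift family* if $G_c=N(\mu_c,\tau^2)$ for almost every $c$, with one $\tau^2\ge0$.

Suppose that $G_c$ varies with $c$ and that the standard errors are sufficiently varied (M2). In the base model, Theorem 1 shows that the published data determine almost every $G_c$, unless these laws form a normal shift family. They also determine $a(y,t)$ up to a factor depending on $t$. This identifies the target effect $\Delta^*$ of (*1*) for any target population covered by the trials.

## Whatever remains unidentified is an exponential tilt

Let $f(y\mid c,t)$ be the density of $Y$ before selection, given $C=c$ and $V=t$. In both models, every competing explanation of the published data has the form

$$\tilde f(y\mid c,t)\propto e^{\eta(t)y}f(y\mid c,t),\qquad \tilde a(y,t)\propto e^{-\eta(t)y}a(y,t),$$

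with $\eta$ as in Table 1. One integrability condition decides which of these tilts occur.

**Table 1. The class $\mathcal H$ of possible tilts.**

| True effect distributions | Base model | Extended model |
|---|---|---|
| Not a normal shift family | $\eta=0$ | $\eta$ constant |
| Normal shift family | $\eta(t)=\lambda/(\tau^2+t)$, $\lambda\in\mathbb R$ | $\eta$ of class $C^2$ |

The lower-left entry adds $\lambda$ to every mean $\mu_c$. The linear-Gaussian model of (*1*) therefore lies in the only part of the base model where outside information can be needed.

> **Box 1 | What an anchor is needed for.** **Base model, not a normal shift family:** the effects are identified without it. An anchor then identifies the relative direct effect of the control level on publication, so exclusion can be checked. **All other cases:** under exclusion, the conditional mean $\mathbb E[C\mid V]$ is enough, provided the true effects are stochastically monotone in $C$. This covers the linear-Gaussian model with nonzero slope, even against nonparametric competitors (Corollary 1).

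## Neither relevance nor varied precision can be dropped

If $G_c$ does not depend on $c$, every mean effect fits the data, even with exclusion and a full anchor. No fixed number of distinct standard errors is enough either. For each $n$ there is a linear-Gaussian example with $n$ standard errors, exclusion and a full anchor in which the mean effect is not identified (S2).

## Shared sampling error changes the relevance condition

An observed control mean contains sampling error that also enters $Y$. Theorem 2 models this error explicitly, under exclusion and with no anchor. For equal arms with a common variance, identification holds exactly when the true effect is not independent of the *average of the two true arm means* (S3).

## Discussion

The closest results are Theorem 1 of (*1*) and the meta-study theorem of (*7*). The idea of differentiating the normal kernel in the standard error comes from (*7*). That theorem needs no instrument, whereas ours needs one and allows arbitrary selection on $(Y,\mathrm{SE})$. Cancelling selection factors through an odds ratio is also an established device (*8*, *9*). Our contribution is to show that the odds ratio, followed across precisions, determines nonparametric effect distributions, and to classify the exceptions.

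Exponential tilts and a special role for Gaussian noise appear in the work of Zhang *et al.* (*10*) on additive-noise regression under selection. There the conditional laws are translates of one law, while here they are unrelated. Normality as the obstacle to identification also recalls Reiersøl's errors-in-variables theorem (*11*).

The results have limits. They use normal sampling error and varied precision. The study-level model of (*1*) has both features, but the abstract form of its theorem requires neither. Trial size may shift true effects but may not otherwise change their distribution. A direct effect of $C$ on publication that interacts with the result is not covered. Finally, these are identification results, and we claim no rate of estimation. Weak relevance can make inference poor even when identification holds (*12*).

## Materials and Methods

**The proof in brief.** Two explanations of the same data give four positive solutions of the heat equation whose cross ratio does not depend on $y$. Two differences of their logarithmic derivatives then have a product that does not depend on $y$ either. If this product is zero, the explanations differ by a constant tilt. Otherwise, an analysis of the complex zeros gives an ordinary differential equation whose only global real solution is constant. This forces all four solutions to be Gaussian.

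---

# Supplementary Materials

# Materials and Methods

## M1. Model and target estimand

All statements are conditional on design covariates other than trial size. The variable $C$ takes values in a standard Borel space. For a probability measure $G$ on $\mathbb R$, put

$$u_G(y,t)=\int(2\pi t)^{-1/2}e^{-(y-\theta)^2/(2t)}\,G(d\theta).$$

A *structure* consists of:

- a law $F$ for $(C,V)$ among completed trials, with $V>0$;
- a probability kernel $(G_c)$ and a function $d$, giving $f(y\mid c,t)=u_{G_c}(y-d(t),t)$;
- measurable functions $0\le a\le1$ and $0<b\le1$, with $\int a(y,t)\,dy>0$ for every $t$.

In the base model, $d=0$ and we set $I=(0,\infty)$. In the extended model, $V$ lies in a given open interval $I\subseteq(0,\infty)$ and $d\in C^2(I)$. The published law is

$$Q(dy,dc,dt)\propto a(y,t)\,b(c,t)\,f(y\mid c,t)\,dy\,F(dc,dt).\tag{M1}$$

Its marginal $Q_{C,V}$ has the same null sets as $F$. "Almost every $(c,t)$" refers to these measures.

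For a target law $m^*\ll Q_{C,V}$, the estimand is $\Delta^*=\iint yf(y\mid c,t)\,dy\,m^*(dc,dt)$, when this exists. It is identified whenever $f$ is. The *relative selection profile* is $a$ up to a factor depending on $t$. As in (*1*), the absolute publication rate is not identified, since replacing $a$ by $a/2$ preserves $Q$.

## M2. Identification: overlap, relevance and spread

**(D1) Overlap.** $Q_C\otimes Q_V\ll Q_{C,V}$. The variables $C$ and $V$ may be dependent.

**(D2) Relevance.** The map $c\mapsto G_c$ is not almost surely constant. By (M1), any dependence between $Y$ and $C$ given $V$ among published trials implies this.

**(D3) Spread.** In the base model, every Borel set $T$ with $Q_V(T)=1$ satisfies
$$\sum_{t\in T}\frac{t}{1+t^2}=\infty.$$
In the extended model, every open subinterval of $I$ has positive $Q_V$-probability.

The base-model condition holds if $Q_V$ is not purely atomic. It also holds if $V=\sigma^2/n$ has positive probability for every large $n$.

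**Theorem 1 (informal).** Under (D1)–(D3), the published law determines $f$ and the relative selection profile up to a tilt from Table 1.

# Supplementary Text

## S1. Proofs of Theorem 1 and Corollary 1

**Setup.** Primes on functions denote $\partial_y$ and dots denote $\partial_t$. The function $u_G$ is smooth and positive on $\mathbb R\times(0,\infty)$ and satisfies $2\dot u_G=u_G''$. For fixed $t$ it extends to an entire function of $y$, bounded in modulus by $(2\pi t)^{-1/2}e^{(\operatorname{Im}y)^2/(2t)}$. It therefore has order at most two. By characteristic functions, $u_G(\cdot,t)$ at a single $t$ determines $G$.

We use three classical facts (*13*, *14*). Write $m(r,g)=(2\pi)^{-1}\int_0^{2\pi}\log^+|g(re^{i\theta})|\,d\theta$.

- **(F1) Blaschke.** If $g\not\equiv0$ is bounded and holomorphic on $\operatorname{Re}t>0$, its positive zeros satisfy $\sum t/(1+t^2)<\infty$.
- **(F2) Nevanlinna.** The meromorphic functions of finite order on $\mathbb C$ form a field closed under differentiation. Every nonzero member satisfies $m(r,g'/g)=O(\log r)$. An entire function with $m(r,g)=O(\log r)$ is a polynomial.
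- **(F3) Hadamard.** If a quotient of entire functions of order at most two has finitely many zeros and poles, it is a rational function times the exponential of a polynomial of degree at most two.

The first lemma is the analytic core. Cancelling poles and then applying (F2) is a standard technique in complex differential equations (*14*).

**Lemma S1 (a fixed precision).** *Let $p_0,p_1,q_0,q_1$ be entire functions of order at most two that are positive on $\mathbb R$, with $q_1p_0/(p_1q_0)$ constant. Let $A=(\log(p_1/p_0))'$, and let $B$ differ from $(\log(q_0/p_0))'$ by a real constant. Suppose that on $\mathbb R$, for real constants $\kappa\ne0$, $\gamma$ and $\rho$,*

$$AB=\kappa,\qquad (A'/A)^2+(\log(p_1q_0))''+\gamma A=\rho.\tag{S1}$$

*Then $A$ is constant.*

*Proof.* The identities (S1) extend to meromorphic identities on $\mathbb C$. Put $P=A'/A=-B'/B$, and suppose for contradiction that $P\not\equiv0$. Define

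$$H_1=P^2-A^2-B^2+2\gamma A,\qquad H_2=P'-A^2+B^2+\gamma A.$$

Since $A'=PA$ and $B'=-PB$,

$$H_1'=2PH_2.\tag{S2}$$

*Step 1: $H_1$ and $H_2$ are entire.* The functions $A$ and $B$ have only simple poles. Since $AB=\kappa$, the zeros of each are the poles of the other, and are simple. Let $\mathcal Z$ be the set of all these points. It is exactly the set of poles of $P$, and $H_1,H_2$ are holomorphic elsewhere.

Fix $y_0\in\mathcal Z$ and write $z=y-y_0$. Then $P=\pm1/z+O(1)$. If $p_1q_0$ vanishes to order $n\ge0$ at $y_0$, then
$$(\log(p_1q_0))''=-n/z^2+O(1).$$
The coefficient of $z^{-2}$ in the second identity of (S1) gives $n=1$. So $p_1q_0$ and $q_1p_0$ both have a simple zero at $y_0$, and each of the four functions vanishes there to order $0$ or $1$. Whichever of $A$ and $B$ has the pole therefore has residue $\epsilon\in\{-1,1\}$.

Suppose $A=\epsilon/z+A_0+O(z)$. Then $B=O(z)$ and $P=-1/z+\epsilon A_0+O(z)$. The coefficient of $z^{-1}$ in (S1) gives $A_0=\gamma/2$. Up to bounded terms,
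$$P^2=z^{-2}-\epsilon\gamma z^{-1},\qquad A^2=z^{-2}+\epsilon\gamma z^{-1},\qquad P'=z^{-2},\qquad \gamma A=\epsilon\gamma z^{-1}.$$
Hence $H_1$ and $H_2$ are bounded near $y_0$.

Suppose instead $B=\epsilon/z+B_0+O(z)$. Then $A=O(z)$ and $P=1/z-\epsilon B_0+O(z)$. The coefficient of $z^{-1}$ in (S1) gives $B_0=0$. Each of $P^2$, $B^2$ and $-P'$ equals $z^{-2}+O(1)$, so $H_1$ and $H_2$ are again bounded near $y_0$.

*Step 2: they are polynomials.* Apply (F2) to $p_1/p_0$, $q_0/p_0$, $A$ and $P$. This gives $m(r,g)=O(\log r)$ for $g=A,\,B,\,P,\,P'/P$. The bound is preserved by sums and products, so it holds for the entire functions $H_1$ and $H_2$. By (F2), both are polynomials.

*Step 3: $H_2\equiv0$.* Otherwise (S2) makes $P$ rational, so $\mathcal Z$ is finite. Then $p_1/p_0$ and $q_0/p_0$ have finitely many zeros and poles. By (F3), $A$ and $B$ are rational and are $O(|y|)$ at infinity. Since $AB=\kappa$, the function $A$ is asymptotic to a nonzero multiple of $y^j$ with $j\in\{-1,0,1\}$.

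On $\mathbb R$, both $A$ and $B$ are real and finite. So $A$ never vanishes there and has constant sign, which forces $j=0$. Thus $A$, $B$ and $P$ are bounded at infinity, and the polynomial $H_1$ is constant. Now (S2) gives $PH_2\equiv0$, a contradiction.

*Step 4: a nonconstant solution blows up.* We have $H_2\equiv0$, so $H_1$ is constant. On $\mathbb R$, put $\ell=\log|A|$ and $\bar\gamma=\gamma\operatorname{sign}A$. Then $P=\ell'$, and

$$\ell''=e^{\ell}\bigl(e^{\ell}-\kappa^2e^{-3\ell}-\bar\gamma\bigr),\qquad (\ell')^2=e^{2\ell}+\kappa^2e^{-2\ell}-2\bar\gamma e^{\ell}+H_1.\tag{S3}$$

As a function of $\ell$, the bracket increases strictly from $-\infty$ to $\infty$. Let $\ell_*$ be its zero. Both equations are invariant under reflection of $y$.

If $\ell(y_0)>\ell_*$, reflect if necessary so that $\ell'(y_0)\ge0$. The first equation makes $\ell$ strictly convex on $[y_0,\infty)$ and increasing to $\infty$. The second then gives $(e^{-\ell})'\to-1$, which is impossible for a positive function.

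If $\ell(y_0)<\ell_*$, arrange that $\ell'(y_0)\le0$. Then $\ell$ decreases to $-\infty$ and $(e^{\ell})'\to-|\kappa|$, which is again impossible. Hence $\ell\equiv\ell_*$, contradicting $P\not\equiv0$. □

**Lemma S2 (rigidity of the odds ratio).** *Let $G_0\ne G_1$ and $\tilde G_0,\tilde G_1$ be probability measures, and let $\delta\in C^2(I)$. Put $p_j=u_{G_j}(y,t)$ and $q_j=u_{\tilde G_j}(y-\delta(t),t)$. Suppose that $q_1p_0/(p_1q_0)$ does not depend on $y$ for any $t\in I$. Then at least one of the following holds, for both $j=0$ and $j=1$.*

*(a) $\dot\delta$ equals a constant $\eta$, and $(\log(q_j/p_j))'\equiv\eta$.*

*(b) $G_j=N(\mu_j,\tau^2)$ and $\tilde G_j=N(\mu_j+\lambda,\tau^2)$ for some $\mu_0,\mu_1,\lambda\in\mathbb R$ and $\tau^2\ge0$.*

*Proof.* Use the Cole–Hopf substitution (*15*): $v_j=p_j'/p_j$ and $\tilde v_j=q_j'/q_j-\dot\delta$. The heat equation gives

$$2\dot v_j=(v_j'+v_j^2)',\qquad 2\dot{\tilde v}_j=(\tilde v_j'+\tilde v_j^2)'-2\ddot\delta.\tag{S4}$$

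By hypothesis we may define
$$A=v_1-v_0=\tilde v_1-\tilde v_0,\qquad B=\tilde v_0-v_0=\tilde v_1-v_1.$$
Computing $\dot A$ from each of its two expressions gives
$$2\dot A=\bigl(A'+A(v_0+v_1)\bigr)'=\bigl(A'+A(\tilde v_0+\tilde v_1)\bigr)'.$$
Subtracting, $(AB)'=0$. Thus $AB=\kappa(t)$ for a $C^1$ function $\kappa$.

Put $s=v_1+\tilde v_0=2v_0+A+B$, so that $s'=(\log(p_1q_0))''$. We have $v_0+v_1=s-B$ and $v_0+\tilde v_0=s-A$. Using (S4) and $(AB)'=0$,

$$2\dot A=A''+(sA)',\qquad 2\dot B=B''+(sB)'-2\ddot\delta.\tag{S5}$$

*Case 1: $\kappa\equiv0$.* For each $t$ we have $A(\cdot,t)\not\equiv0$. Otherwise the densities $p_0$ and $p_1$ would coincide, giving $G_0=G_1$. Analyticity in $y$ then yields $B\equiv0$. By (S5), $\ddot\delta=0$, and (a) follows.

*Case 2: $\kappa\ne0$ on an open interval $J$.* Put $P=A'/A=-B'/B$. Then $A''/A=P'+P^2$ and $B''/B=-P'+P^2$. Divide the equations (S5) by $2A$ and $2B$ respectively, and add them:
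$$\frac{\dot\kappa}{\kappa}=P^2+s'-\frac{\ddot\delta}{\kappa}\,A.$$
For each $t\in J$, this is (S1) with $\gamma=-\ddot\delta/\kappa$ and $\rho=\dot\kappa/\kappa$. By Lemma S1, neither $A$ nor $B$ depends on $y$ for $t\in J$. By (S5), $s'=2\dot A/A$ does not depend on $y$ either.

So $v_0,v_1,\tilde v_0,\tilde v_1$ are affine in $y$ with a common slope. At a fixed $t\in J$, the four densities are therefore normal with a common variance $\sigma^2$. Within each of the pairs $(p_0,p_1)$ and $(q_0,q_1)$, the means differ by $\sigma^2A$.

The characteristic functions of the four mixing measures are then of Gaussian form, with variance parameter $\tau^2=\sigma^2-t$. Their boundedness forces $\tau^2\ge0$, which gives (b). □

**Lemma S3 (what the published law reveals).** *Suppose two structures in the same model share a published law satisfying (D1) and (D3). Then there is a set $\mathcal C_0$ with $Q_C(\mathcal C_0)=1$ such that*

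$$h(y,t)=\partial_y\log\frac{\tilde f(y\mid c,t)}{f(y\mid c,t)},\qquad (y,t)\in\mathbb R\times I,$$

*is the same function for all $c\in\mathcal C_0$.*

*Proof.* The factor $b$ cancels from the published density of $Y$ given $(C,V)$. With $Z=\int af\,dy>0$ and $\tilde Z=\int\tilde a\tilde f\,dy>0$, we obtain, for $Q_{C,V}$-almost every $(c,t)$,

$$\frac{a(y,t)f(y\mid c,t)}{Z(c,t)}=\frac{\tilde a(y,t)\tilde f(y\mid c,t)}{\tilde Z(c,t)}\quad\text{for almost every }y.\tag{S6}$$

By (D1) and Fubini's theorem, there is a set $\mathcal C_0$ of full measure such that, for each $c\in\mathcal C_0$, (S6) holds for all $t$ in a set $T_c$ with $Q_V(T_c)=1$.

Fix $c_0,c_1\in\mathcal C_0$ and $t\in T_{c_0}\cap T_{c_1}$. Write $f_j(y)=f(y\mid c_j,t)$, and define $\tilde f_j$ likewise. The set $\{y:a(y,t)>0\}$ has positive measure. By (S6), $\tilde f_1f_0/(f_1\tilde f_0)$ is almost everywhere constant on it. By analyticity this ratio is constant on $\mathbb R$. Equivalently, for every real $y$,

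$$(\tilde f_1f_0)(y)\,(f_1\tilde f_0)(0)-(\tilde f_1f_0)(0)\,(f_1\tilde f_0)(y)=0.\tag{S7}$$

In the extended model, $T_{c_0}\cap T_{c_1}$ is dense in $I$, so (S7) holds for all $t\in I$ by continuity.

In the base model, note that $\sqrt{2\pi t}\,u_G(y,t)=\int e^{-(y-\theta)^2/(2t)}G(d\theta)$ is holomorphic and bounded by one on $\operatorname{Re}t>0$. So $(2\pi t)^2$ times the left side of (S7) is bounded and holomorphic there. By (D3) and (F1), it vanishes identically.

In both models, the ratio is therefore constant in $y$ for every $t\in I$. Taking its logarithmic derivative proves the claim. □

For a function $\eta$ on $I$, define
$$M_\eta(c,t)=\int e^{\eta(t)y}f(y\mid c,t)\,dy,\qquad \alpha_\eta(t)=\operatorname*{ess\,sup}_y\,e^{-\eta(t)y}a(y,t).$$

**Theorem 1 (formal).** *Let a structure in the base or extended model satisfy (D1)–(D3), and let $\mathcal H$ be its class in Table 1.*

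*(a) Suppose a second structure in the same model has the same published law. Then there are $\eta\in\mathcal H$ and a positive function $\nu$ such that, almost everywhere, $M_\eta<\infty$ and*

$$\tilde f(y\mid c,t)=\frac{e^{\eta(t)y}f(y\mid c,t)}{M_\eta(c,t)},\qquad \tilde a(y,t)=\frac{e^{-\eta(t)y}a(y,t)}{\nu(t)}.\tag{S8}$$

*(b) A given $\eta\in\mathcal H$ arises from such a structure if and only if*

$$\int b(c,t)\,\alpha_\eta(t)\,M_\eta(c,t)\,F(dc,dt)<\infty.\tag{S9}$$

*Proof of (a).* Take $\mathcal C_0$ and $h$ from Lemma S3, and put $\delta=\tilde d-d$. After translating $y$ by $d(t)$, Lemma S2 applies to any two levels in $\mathcal C_0$ with different effect distributions. By (D2), such a pair $c_0,c_1$ exists.

Under alternative (a) of that lemma, $h$ equals the constant $\dot\delta$. Under alternative (b),
$$h(y,t)=\frac{\lambda+\delta(t)}{\tau^2+t}.$$
In either case $h=\eta(t)$ does not depend on $y$.

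If $\eta$ is constant, it belongs to $\mathcal H$. Indeed, in the base model $\delta=0$, so under either alternative a constant $\eta$ must be zero.

If $\eta$ is not constant, alternative (a) fails for every pair. So $G_{c_0}$ is normal with variance $\tau^2$, and every $c\in\mathcal C_0$ with $G_c\ne G_{c_0}$ satisfies alternative (b) together with $c_0$. Hence $(G_c)$ is a normal shift family, and the displayed formula puts $\eta$ in $\mathcal H$.

Integrating $h$ in $y$ gives the first identity of (S8). Substituting it into (S6) at $c=c_0$ gives the second.

*Proof of (b).* If $\eta$ arises, (M1) and (S8) give

$$\tilde b\,d\tilde F=\text{const}\cdot\nu\,M_\eta\,b\,dF.\tag{S10}$$

The left side is a finite measure, and $\tilde a\le1$ implies $\nu\ge\alpha_\eta$. This proves (S9).

Conversely, assume (S9). Then $\alpha_\eta$ and $M_\eta$ are positive and finite almost everywhere. Outside null sets, define $\tilde f$ and $\tilde a$ by (S8) with $\nu=\alpha_\eta$. Set $\tilde b=1$ and $d\tilde F\propto b\,\alpha_\eta M_\eta\,dF$. These choices reproduce $Q$.

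It remains to check that $\tilde f$ lies in the model. For constant $\eta$, take $\tilde G_c(d\theta)\propto e^{\eta\theta}G_c(d\theta)$ and $\tilde d(t)=d(t)+\eta t$. For a normal shift family, the tilt adds $\eta(t)(\tau^2+t)$ to the mean. In the base model this is the constant $\lambda$, and in the extended model it is absorbed into $\tilde d$. □

**Corollary 1 (point identification).** *Assume (D1)–(D3). Then $f$, the relative selection profile and $\Delta^*$ are identified in each of the following cases.*

1. *The base model holds and $(G_c)$ is not a normal shift family.*
2. *The base model holds, exclusion is imposed, and $F(dc\mid t)$ is known.*
3. *Either model holds, exclusion is imposed, $C$ is real, the true $G_c$ is stochastically monotone in $c$, and $\mathbb E_F[C\mid V]$ is finite and known.*
4. *Either model holds and $\liminf_{|y|\to\infty}a(y,t)>0$ for almost every $t$.*

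*In cases 1 and 4, knowledge of $F(dc\mid t)$ also identifies $b$ up to a factor depending on $t$.*

*Proof.* We show that $\eta=0$ almost everywhere. In case 1, $\mathcal H=\{0\}$. In case 4, $\alpha_\eta(t)=\infty$ whenever $\eta(t)\ne0$, so (S9) gives the claim.

In cases 2 and 3, $b=\tilde b=1$, and (S10) gives $\tilde F(dc\mid t)\propto M_\eta(c,t)F(dc\mid t)$. By (D1), $Q_C\ll F(\cdot\mid t)$ for almost every $t$. So $G_C$ is not almost surely constant under $F(\cdot\mid t)$. Suppose $\eta(t)\ne0$ at such a $t$.

In case 2 the family must be a normal shift family. Then $M_\eta(c,t)\propto e^{\eta(t)\mu_c}$ is not constant in $c$, so $\tilde F(\cdot\mid t)\ne F(\cdot\mid t)$.

In case 3, $M_\eta(c,t)\propto\int e^{\eta(t)\theta}G_c(d\theta)$ is monotone in $c$. It takes different values at levels with different effect distributions, because the integrand is strictly monotone. For independent $C_1,C_2\sim F(\cdot\mid t)$,
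$$2\operatorname{Cov}\bigl(C,M_\eta(C,t)\mid V=t\bigr)=\mathbb E\bigl[(C_1-C_2)\{M_\eta(C_1,t)-M_\eta(C_2,t)\}\bigr]\ne0.$$
The two conditional means of $C$ therefore differ.

In both cases the anchor rules this out, except on a null set of $t$. The statement about $b$ follows from (S10) with $\eta=0$. □

Case 2 is the conclusion of Theorem 1 of (*1*), with completeness replaced by (D1)–(D3) and with no parametric form for effects or selection. Case 1 also removes the anchor and weakens exclusion.

The normal exception does occur. In the base model, take $a=\Phi(\gamma_0+\gamma_1y/\sqrt t)$ with $\gamma_1>0$, bounded means $\mu_c$, and $V$ in a compact subset of $(0,\infty)$. Then (S9) holds exactly when $\lambda\ge0$. Without outside information or restrictions on the shape of selection, the identified set for the target effect is $[\Delta^*,\infty)$.

## S2. Failure without relevance or spread

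**Proposition S1.** *Impose exclusion and let $F$ be known.*

*(a) If $G_c=G$ for almost every $c$, and $G$ has a finite mean, then every value of that mean is compatible with the published law.*

*(b) In the base model, let $C$ be integer-valued and $G_c=N(\beta_Cc,\tau^2)$, with $\beta_C\ne0$ and $\tau>0$. Let $V$ take values in any finite set $T$ of positive rational multiples of $\tau^2$. Then the mean effect is not identified at any control level.*

*Proof.* (a) For any probability measure $K$, put $\tilde G=(G+K)/2$. Then $\tilde f\ge f/2$, so $\tilde a=af/(2\tilde f)$ lies in $[0,1]$. This structure has the same $F$ and the same published law, and the mean of $K$ is arbitrary.

(b) The numbers $k_t=\tau^2/(\tau^2+t)$ are rational. Choose $\omega\ne0$ with $\omega\beta_Ck_t\in2\pi\mathbb Z$ for all $t\in T$. Define the probability measures
$$\tilde G_c(d\theta)=\bigl\{1+\tfrac12\sin\bigl(\omega(\theta-\beta_Cc)\bigr)\bigr\}\,G_c(d\theta).$$
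Under $G_c$, the law of $\xi-\beta_Cc$ given $Y=y$ and $V=t$ is $N(k_t(y-\beta_Cc),\,k_tt)$. Hence, for integer $c$ and $t\in T$,
$$\frac{\tilde f(y\mid c,t)}{f(y\mid c,t)}=1+\tfrac12e^{-\omega^2k_tt/2}\sin(\omega k_ty).$$
This ratio does not depend on $c$ and is at least $1/2$. So $\tilde a=af/(2\tilde f)$ is a valid selection function that reproduces the published law. Every mean has moved by $\tfrac12\omega\tau^2e^{-\omega^2\tau^2/2}\ne0$. □

Part (b) shows that (D3) cannot be replaced by a lower bound on the number of standard errors. It does not show that (D3) is necessary for every individual structure.

## S3. A control mean measured with error

Let $\Theta$ be the true effect and $C^\circ$ the true control level, with an arbitrary joint law $G$. Suppose
$$(Y,C)=(\Theta,C^\circ)+\sqrt V\,\varepsilon,\qquad \varepsilon\sim N_2(0,\Sigma),$$
where $(\Theta,C^\circ)$, $V$ and $\varepsilon$ are independent. The matrix $\Sigma$ is known and positive definite, with $\Sigma_{11}=1$. The publication probability is $a(Y,V)$, with $a$ as in M1. Put $L=C^\circ-\Sigma_{12}\Theta$.

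**Theorem 2.** *Under the base-model form of (D3), the published law identifies $G$ and the relative selection profile if and only if $\Theta$ and $L$ are not independent.*

*Proof.* Put $X=C-\Sigma_{12}Y$ and $\sigma^2=\Sigma_{22}-\Sigma_{12}^2$. Given $V=t$, the pair $(Y,X)$ equals $(\Theta,L)$ plus independent normal errors of variances $t$ and $\sigma^2t$. Its density $p$ is positive, is analytic in $(y,x)$, and satisfies $2p_t=p_{yy}+\sigma^2p_{xx}$.

Suppose $\tilde p$ gives the same published law. For $Q_V$-almost every $t$ and a set of $y$ of positive measure, the ratio $\tilde p/p$ does not depend on $x$. That is,
$$\tilde p(y,x,t)\,p(y,0,t)=\tilde p(y,0,t)\,p(y,x,t)\quad\text{for all }x.$$
Analyticity extends this to all $y$. Since $tp$ and $t\tilde p$ are bounded and holomorphic on $\operatorname{Re}t>0$, (F1) extends it to all $t$. Thus $\tilde p=g(y,t)\,p$ with $g$ smooth.

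Comparing the two heat equations gives $2g_t-g_{yy}=2g_y\,\partial_y\log p$. Differentiating in $x$,
$$g_y\,\partial_x\partial_y\log p=0.$$
Fix $t$. By analyticity, one of the two factors vanishes identically. If the second does, $Y$ and $X$ are independent given $V=t$, and characteristic functions show that $\Theta$ and $L$ are independent. Otherwise $g(\cdot,t)$ is constant, so $\tilde p=p$ and $\tilde G=G$. The relative selection profile follows by division.

Conversely, suppose $\Theta$ and $L$ are independent. Apply the mixture construction of Proposition S1(a) to the law of $\Theta$, keeping $L$ independent with its law unchanged. This changes $G$ and preserves the published law. □

For a treatment-minus-control difference with equal arms and a common variance, $\Sigma_{12}=-1/2$. Then $L$ is the average of the two true arm means. Comparing a difference with an average, to remove shared error, is Oldham's device (*16*).

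## References

1. K. Dan, R. Nakano, T. Hoshino, External anchors reveal target-population effects hidden by published clinical-trial evidence. arXiv:2607.04327 (2026).
2. X. D'Haultfœuille, A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154**, 1–15 (2010).
3. W. Miao, L. Liu, Y. Li, E. J. Tchetgen Tchetgen, Z. Geng, Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS J. Data Sci.* **1** (2024).
4. W. Li, W. Miao, E. Tchetgen Tchetgen, Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776 (2021).
5. K. Beppu, K. Morikawa, Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270 (2023).
6. H. Chen, D. Simchi-Levi, R. Xiong, AI-generated measurements for identification and inference with missing data: A weak shadow variable approach. arXiv:2602.16061 (2026).
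7. I. Andrews, M. Kasy, Identification of and correction for publication bias. *Am. Econ. Rev.* **109**, 2766–2794 (2019).
8. J. D. Kalbfleisch, Likelihood methods and nonparametric tests. *J. Am. Stat. Assoc.* **73**, 167–170 (1978).
9. K.-Y. Liang, J. Qin, Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* **62**, 773–786 (2000).
10. K. Zhang, J. Zhang, B. Huang, B. Schölkopf, C. Glymour, On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *Proc. UAI* (2016).
11. O. Reiersøl, Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18**, 375–389 (1950).
12. M. Bücker, The price of a weak shadow variable: Inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695 (2026).
13. J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981), chap. II.
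14. I. Laine, *Nevanlinna Theory and Complex Differential Equations* (de Gruyter, 1993).
15. E. Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.* **3**, 201–230 (1950).
16. P. D. Oldham, A note on the analysis of repeated measurements of the same subjects. *J. Chronic Dis.* **15**, 969–977 (1962).
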